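# Self-generated chaos synchronizes excitatory networks with strong depressing synapses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove global synchronization to a chaotic state for $N$ identical excitatory leaky integrate-and-fire neurons with strong depressing synapses. For instantaneous all-to-all synapses of total strength $G\ge CN\log 2N$, almost every initial state synchronizes, and the common motion has Lyapunov exponent $\log G+O(1)$ per burst. On any strongly connected graph with equal total input weights, instantaneous synapses and $G$ large, the same synchronization and expansion occur outside a fraction $O(NG^{-1/6})$ of the initial states. No spectral condition on the graph is needed. The bounds on the basin of synchrony persist for the smooth synapses in the limit of short decay time $\tau$. At fixed $G$ and small $\tau>0$, however, the all-to-all network has a size limit of order $1/\tau$, above which no state with distinct potentials synchronizes.

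---

Whether pulse-coupled units synchronize from arbitrary initial conditions is an old question about spiking networks. Peskin conjectured that identical excitatory integrate-and-fire units do [1], and Mirollo and Strogatz proved it for almost every initial state under all-to-all coupling [2]. On other graphs, the available theorems need initial phases within a half circle [3], a special topology [4,5], high connectivity [6], or added randomness [7,8]. In all these results the synchronized motion is periodic. For chaotic units the standard theory is local, and stability depends on the spectrum of the graph, which limits the size of a synchronized ring [9].

Short-term depression [10] brings the two problems together. Pittorino, Ibáñez-Berganza, di Volo, Vezzani and Burioni [11] found numerically that a homogeneous excitatory network with fast, strong, depressing synapses synchronizes completely, and that its common motion is chaotic. They proposed this state as the origin of the avalanches seen when disorder is added. Why the network should reach it was left open. The volume expansion used in [2] is lost because depression contracts phase space, and recent rigorous work on depressing synapses concerns mean-field limits [12]. We know of no global synchronization theorem for a pulse-coupled network whose synchronized motion is chaotic.

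Here we prove such a theorem, for couplings that are large compared with the network size. Each burst shifts all potentials by a common amount that depends very sensitively on the preceding pause. These shifts act as a common noise, which is known to synchronize oscillators when it is supplied from outside [13]. This network produces it by itself, on any strongly connected graph.

Let $A$ be an irreducible nonnegative $N\times N$ matrix with unit row sums, and let $\alpha$ be its smallest positive entry. Neuron $i$ has potential $v_i$, available resources $x_i$ and active resources $y_i$:

$$
\dot v_i=a-v_i+\frac G\tau (Ay)_i,\qquad
\dot y_i=-\frac{y_i}{\tau}+ux_iS_i,\qquad
\dot x_i=\frac{1-x_i-y_i}{\tau_R}-ux_iS_i. \tag{1}
$$

The potential is reset from 1 to 0, and $S_i$ is the train of delta functions at the reset times. The homogeneous model of [11] is $A_{ij}=1/N$, with $\tau=\tau_{in}$ and $G=gk_0\tau_{in}$.

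We fix $a>1$, $0<u<1$ and $\tau_R\ge1$. Unless stated otherwise, positive constants $c,C,C_0$ and those implicit in $O(\cdot)$ and $\asymp$ depend only on these three numbers. Initial states are points $(v,x)\in[0,1)^N\times[0,1]^N$ with $y=0$, and carry Lebesgue measure.

As in [11], we also consider the limit $\tau\to0$ at fixed $G$. It is justified in Lemma 3 of the Supplemental Material (SM), which contains all proofs. During a *pause*, $\dot v_i=a-v_i$ and $\dot x_i=(1-x_i)/\tau_R$. A neuron $j$ with $v_j\ge1$ fires instantly: $v_j$ drops by 1, each $v_i$ gains $GA_{ij}ux_j$, and $x_j$ is multiplied by $1-u$. This *avalanche* continues until all potentials are below 1. If neuron $i$ fires $n_i$ times and $\sigma_n=1-(1-u)^n$, the outcome is

$$
v_i^+=v_i+Q_i-n_i\in[0,1),\qquad Q_i=G\sum_jA_{ij}\sigma_{n_j}x_j,\qquad x_i^+=(1-u)^{n_i}x_i. \tag{2}
$$

Neurons keep the charge received after their reset, unlike those of [2] (see [14] on this distinction). A strong avalanche therefore does not by itself bring the potentials together.

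An avalanche is *coherent* if all $n_i$ are equal. For $\tau=0$, an orbit *synchronizes* if all but finitely many of its avalanches are coherent. All differences $v_i-v_j$ and $x_i-x_j$ then decay exponentially (Lemma 1). For $\tau>0$, an orbit synchronizes if its spikes eventually form consecutive *volleys*, with one spike per neuron, whose durations tend to zero.

*Mean field.* Let $r=1-\max_i v_i^+$ be the distance to threshold left by an avalanche. The next pause lasts $\Delta=\log(1+r/(a-1))$ and restores a fraction

$$
f(r)=1-e^{-\Delta/\tau_R}
$$

of the missing resources. In a synchronous state, the resource at the start of successive avalanches follows the map

$$
F(x)=1-\big(1-(1-u)^nx\big)\big(1-f(n-G\sigma_nx)\big), \tag{3}
$$

where $n$ is the least positive integer with $G\sigma_nx<n$.

**Theorem 1.** *Let $\tau=0$, $A_{ij}=1/N$ and $G\ge C_0N\log 2N$.*

1. *Almost every initial state synchronizes.*
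2. *The map $F$ has a unique absolutely continuous invariant probability $\mu$, and $\int\log|F'|\,d\mu=\log G+O(1)>0$.*
3. *For almost every initial state, the mean resource at the start of successive avalanches eventually follows $F$ exactly, and its empirical distribution converges to $\mu$.*

To see the mechanism, place the potentials on the circle $\mathbb R/\mathbb Z$, and let $d=(d_1,\dots,d_N)$ be the gaps between neighbors. An avalanche rotates the circle rigidly. If it leaves the threshold in gap $j$, the following pause gives

$$
d\mapsto d+\varepsilon\,(e_j-d),\qquad \varepsilon=1-e^{-\Delta}=\frac r{a-1+r}, \tag{4}
$$

where $e_j$ is the $j$-th unit vector. Thus the selected gap grows at the expense of the others. A uniformly random rotation selects large gaps more often and holds them longer, until one gap fills the circle. The proof shows that the deterministic rotations are irregular enough to do the same.

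*Arbitrary graphs.* After a pause that is not very short, one spike ignites the whole network and almost all resources are spent. The neurons then recover equally, so in the next burst they receive almost equal charges, whatever the wiring.

**Theorem 2.** *Let $\tau=0$, let $A$ be any matrix as above, and let $G\ge C_0\alpha^{-2}$. Outside a set of initial states of measure at most $CNG^{-1/6}$, the orbit synchronizes, and an infinitesimal common shift of the initial resources is amplified by a factor between $cG$ and $CG$ at every avalanche.*

This covers lattices, directed rings and graphs with bottlenecks. Local stability needs even less. By Lemma 1 it holds for every $G>0$, in a neighborhood whose size depends on the graph only through $\alpha$. With instantaneous synapses, synchronous chaos is therefore stable on arbitrarily long rings.

*Finite synaptic time.* We now return to Eq. (1).

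**Theorem 3.** *Fix $A$ and $G>0$. Every initial state that synchronizes for $\tau=0$ also synchronizes for all sufficiently small $\tau>0$. Hence, as $\tau\to0$, the measure of the synchronizing states tends to 1 under the hypotheses of Theorem 1, and has lower limit at least $1-CNG^{-1/6}$ under those of Theorem 2.*

*Moreover, if $G\ge C_0$ and $\tau$ is small enough depending on $G$, there are at least $cG$ integers such that every sequence of them gives the numbers of spikes per neuron in the successive bursts of some synchronous orbit.*

How small $\tau$ must be necessarily depends on $N$.

**Theorem 4.** *Let $A_{ij}=1/N$. For every $G>0$ there are $b_1,b_2>0$ such that the following holds for $0<\tau\le1/6$.*

1. *If $N\le b_1/\tau$, every synchronous state has a neighborhood of synchronizing states.*
2. *If $N\ge b_2/\tau$, no initial state with distinct potentials synchronizes.*

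The complete synchronization reported in [11] therefore cannot hold for arbitrarily large $N$ at fixed parameters. The first spike of a volley becomes too weak to pull the second one along. The closest earlier result is that of Olmi, Politi and Torcini [15]. For a periodic synchronous state with static synapses, they showed that leading and lagging probe neurons have different exponents when the pulses are discontinuous. Theorem 4 is a nonlinear, finite-$N$ counterpart that also holds along chaotic orbits.

In summary, strong instantaneous depressing synapses drive the all-to-all network to synchronous chaos from almost every state, and any strongly connected homogeneous network from most states. Our global results require $G$ to grow with $N$, and we do not know whether this is necessary, or whether the exceptional set in Theorem 2 is null. For $\tau>0$ we obtain chaotic symbolic dynamics, but we do not prove a positive exponent for typical orbits. Disordered couplings are not treated here.

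---

# Supplemental Material

## I. Avalanches and a priori bounds

An avalanche ends because the available charge is finite. Its counts $(n_i)$ form the least nonnegative integer vector for which Eq. (2) gives $v_i^+<1$ for all $i$. Indeed, the first neuron to exceed such a vector would have to fire below threshold. As for sandpiles [16], the order of firing is therefore irrelevant.

Every neuron fires at least once in each time $T=\log(a/(a-1))$. Let $0\le\tau\le1/6$. In a unit time interval a neuron releases at most $1+1/\tau_R\le2$ units of resource, so $\int y_i\,dt\le3\tau$. Each neuron thus receives charge at most $3G$ and fires at most $M=1+a+3G$ times in that interval. Variation of constants over $[t-1,t]$ gives

$$
x_i(t)\ge x_*:=\frac{(1-u)^M}{2e\tau_R}\qquad(t\ge1), \tag{S1}
$$

and this also holds inside avalanches.

In the rest of Secs. I–III, $\tau=0$. Write $\operatorname{osc}$ for maximum minus minimum over the neurons, and put

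$$
\Omega=\operatorname{osc}v+G\operatorname{osc}x,\qquad V_i^n=v_i+G\sigma_n(Ax)_i-n.
$$

**Lemma 1.** *The quantity $\Omega$ does not increase in a coherent avalanche, and a pause of length $\Delta$ multiplies it by at most $e^{-\Delta/\tau_R}$. If $\Omega<\alpha uGx_*$ at some time $t\ge1$, the orbit synchronizes.*

*Proof.* The statement on pauses is immediate. Since $\operatorname{osc}Ax\le\operatorname{osc}x$,

$$
\operatorname{osc}V^n+G(1-\sigma_n)\operatorname{osc}x\le\Omega,
$$

which gives the statement on coherent avalanches.

Consider an incoherent avalanche and let $n=\min_in_i$. Minimality of the counts gives $\max V^n\ge1$. If $n_i=n$, then $V_i^n\le v_i^+<1$. Hence

$$
1\le\max V^n<1+\Omega. \tag{S2}
$$

By irreducibility, some $i$ with $n_i=n$ receives input from some $j$ with $n_j>n$. For $t\ge1$ this yields

$$
1>v_i^+\ge V_i^n+\alpha uGx_*\ge1-\Omega+\alpha uGx_*.
$$

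So no avalanche is incoherent once $\Omega<\alpha uGx_*$. ∎

We observe the system at *ignitions*, the starts of avalanches, using the lags $w_i=1-v_i$. With $\hat z=f(r)$, the next ignition state is

$$
\hat w_i=(\max v^+-v_i^+)(1-\hat z)^{\tau_R},\qquad \hat x_i=1-(1-x_i^+)(1-\hat z)\ge\hat z. \tag{S3}
$$

On $[0,1]$ we have $f'\asymp1$ and $|f''|\le C$. Also $f(0)=0$ and $f(1)<1$.

## II. Mean field: proof of Theorem 1

We follow expanding curves, as in the growth lemmas for billiards [17]. We may assume that the potentials are distinct. Their cyclic order is then preserved.

### A. Expanding curves

Put $c_0=ue^{-T/\tau_R}$. Call a state *depleted* if $1-x_i\ge c_0$ for all $i$ along its forward orbit. This holds once all $x_i\le1-u$, because each neuron fires again within time $T$.

A *curve* is a $C^2$ family of depleted ignition states, indexed by $z$ in an interval of length at most 1, with a fixed ordering of the lags and

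$$
|w_i'|\le\tau_R+1,\qquad c_0/2\le x_i'\le2,\qquad |w_i''|,|x_i''|\le C_1. \tag{S4}
$$

Here $C_1$ is 1 plus the maximum modulus of the second derivative of $(1-z)^{\tau_R}$ on $[0,f(1)]$.

Number the neurons so that $0=w_1<\dots<w_N<1$, and set $w_{m+N}=w_m+1$. Firing in cyclic order, the $m$-th spike needs charge $w_m$. Let $Q^{(s)}$ be the charge released by the first $s$ spikes. The size of the avalanche is the least $s\ge1$ with

$$
r_s:=w_{s+1}-Q^{(s)}>0.
$$

Then $r=r_s$, and the total charge $Q$ lies in $[w_s,w_{s+1})$. Since $Q^{(s-1)}\ge w_s$, an avalanche can stop only in a gap longer than the charge of its last spike.

Put $\Lambda_s=G\min(s/N,1)$, which is large. By (S4), $-r_s'\asymp\Lambda_s$ and $|r_s''|\le C\Lambda_s$. The size is therefore nondecreasing in $z$. On the interval where it equals $s$,

$$
|\hat z'|\asymp\Lambda_s,\qquad |\hat z''|\le C|\hat z'|^2. \tag{S5}
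$$

On this interval $x_i^+$ is a fixed multiple of $x_i$, and $\max v^+-v_i^+$ is a difference of two lags plus an integer. Their first two derivatives with respect to $\hat z$ are thus $O(1/\Lambda_s)$. By (S3), the image parametrized by $\hat z$ is again a curve, which we call a *child*.

By (S5), the variation of $\log|\hat z'|$ over an interval is at most $C$ times the length of its image. Summing a geometric series shows that distortion is bounded uniformly over any number of generations.

### B. Almost every point visits long curves

Let $X=G\bar x$, where $\bar x$ is the mean resource. Suppose $s\ge N$ and put $n=\lfloor s/N\rfloor$. Then $uX\le Q<n+1$ and $0\le X-Q\le(1-u)^nX$. Together with $Q\in[w_s,w_{s+1})$, this gives

$$
0\le X-Q\le Ce^{-cX},\qquad |s/N-X|\le C. \tag{S6}
$$

Call a curve *long* if the interval on which $s\ge N$ has length at least $c_1/N$. On a curve that is not long, $X$ varies by at most $2Gc_1/N$ over that interval. By (S6), at most $2Gc_1+CN$ sizes $s\ge N$ occur. Summing over all children,

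$$
\sum\frac1{\min|\hat z'|}\le C\left(\frac{N\log2N}G+c_1\right)\le\frac12,
$$

if we choose $c_1$ small and then $C_0$ large.

Consequently, the points of a curve that avoid long curves for $m$ successive generations have measure at most $2^{-m}$. Applying this to every descendant shows that almost every point lands on a long curve infinitely often.

### C. A fixed fraction of every long curve synchronizes

Call a curve *prepared for gap $j$* if it has length $8/(c_0G)$ and, throughout,

$$
s\ge N,\qquad X-Q\le\frac1{100N},\qquad d_j\ge\tfrac12\max_kd_k.
$$

Along a curve of this length, each gap varies by at most $C/G\le1/(100N)$.

Every long curve contains a prepared one. On the second half of its interval $\{s\ge N\}$ we have $X\ge cG/N\ge cC_0\log2N$, so (S6) gives the second condition. For the third, choose the gap that is largest at one point of the subcurve.

Now take a prepared curve, and let $h\ge1/(2N)$ be the infimum of $d_j=w_{j+1}-w_j$ on it. The function $X-w_{j+1}$ increases by at least 2 along the curve. So for some integer $k$, the quantity $w_{j+1}+k-X$ sweeps $[h/4,3h/4]$ on a subinterval. Since $0\le X-Q\le h/50$, on that subinterval

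$$
w_j+k<Q<w_{j+1}+k.
$$

The avalanche therefore ends in gap $j$, has constant size, and $r$ sweeps at least $[h/3,2h/3]$.

The corresponding part of the child has length at least $ch\ge8/(c_0G)$. On it:

- By (4), the selected gap is still at least half the largest, and all gaps are at most $Ch$.
- All resources are at least $ch$. Each of the first $N$ spikes releases at least $cGh/N$, which exceeds every gap. Hence $s\ge N$.
- We have $X\ge cG/N$, so (S6) again gives $X-Q\le1/(100N)$.

It thus contains a curve prepared for the same gap, and we can iterate.

From the second step on, each avalanche starts and ends with the threshold in the same gap, so it is coherent. Each pause lasts at least $c/N$. Initially $\Omega\le1+G$, so the last statement of Lemma 1 applies after a number of steps bounded in terms of $N$ and $G$. Each step expands by at most $CG$. A fraction at least $p(N,G)>0$ of every long curve therefore synchronizes.

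By Sec. II B and bounded distortion, almost every point of any curve lies in arbitrarily short intervals of which a fraction at least $cp$ synchronizes. By the Lebesgue density theorem, the nonsynchronizing points of a curve form a null set.

### D. Initial states and statistics

Partition the initial states according to $H=\{i:x_i>1-u\}$. If $H$ is empty, shifting all $x_i$ by a common parameter produces a curve at the first ignition.

Otherwise, shift only the $x_i$ with $i\in H$. Nothing else changes until a member of $H$ fires. That spike releases at least $Gu(1-u)/N\ge1$, so every neuron fires in the same avalanche. In it the lags are constant, each $Q^{(s)}$ with $s\ge N$ is affine in the parameter with slope at least $cG/N$, and the $x_i^+\le1-u$ are affine with bounded slope. The computation of Sec. II A shows that the next ignition states form finitely many curves. Fubini's theorem now proves statement 1.

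The map $F$ has finitely many $C^2$ branches, with $|F'|\asymp G$. By [18], such an expanding map has finitely many ergodic absolutely continuous invariant probabilities, and almost every point is generic for one of them. Their supports are finite unions of intervals with disjoint interiors.

Apply Secs. II B and II C with $N=1$, where $h=1$. Every interval has an iterate on which $r$ sweeps $[1/3,2/3]$ with $x^+\le1/G$. The next iterate covers $f([0.4,0.6])$. Every support therefore contains this interval, so the measure is unique. This proves statement 2.

In a coherent avalanche, $Q=G\sigma_n\bar x$ and $r=n-G\sigma_n\bar x$, with $n$ as in (3). So $\bar x$ follows $F$ exactly after synchronization. Since $\bar x'>0$ on every curve, almost no orbit ever meets the null set of nongeneric values of $\bar x$. This proves statement 3. ∎

## III. Arbitrary graphs: proof of Theorem 2

Put $\delta=NG^{-1/6}$ and $\eta=NG^{-1/2}=\delta^3/N^2$. We may assume that $\delta$ is smaller than a suitable constant, since otherwise the claim is empty.

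### A. Flat curves

A *flat curve of width* $\ell\in(0,1]$ is a Lipschitz family of ignition states, indexed by an interval of length $\ell/G$, such that almost everywhere

$$
|w_i'|\le\tau_R+1,\qquad |x_i'-1|\le C_2/G.
$$

**Lemma 2.** *Suppose that the counts are constant on a subinterval of a flat curve, and that one of the following holds there:*

*(i) all counts are equal and $\Omega\le1$;*

*(ii) $(1-u)^{n_i}\le G^{-2}$ for all $i$.*

*Then every portion of the image with $\hat z$-length at most $1/G$ is a flat curve. On its preimage, $|\hat z'|\asymp G$, and $\hat z'$ is constant up to a factor $1+O(1/G)$.*

*Proof.* In both cases $(v_i^+)'=G\sigma+O(1)$ for all $i$, where $\sigma=\sigma_{n_1}\ge u$. Hence

$$
\hat z'=-G\sigma f'(r)\,(1+O(1/G)).
$$

This gives the last statement. It also shows that $x_i^+$ and $\max v^+-v_i^+$ have $\hat z$-derivatives $O(1/G)$.

Next, $x_i^+\le C/G$. This is clear in case (ii). In case (i), $G\sigma_n(Ax)_i<n+1$ and $\Omega\le1$ give $Gx_i\le1+(n+1)/u$, and we multiply by $(1-u)^n$.

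Flatness now follows by differentiating (S3). For large $G$, the constants in the bounds on $x_i^+$ and $dx_i^+/d\hat z$ do not involve $C_2$, so they can be used to fix $C_2$. ∎

Below we discard part of each flat curve and divide the rest into preimages of flat curves, its children. This defines a Markov chain on curves: move to a child, or be discarded, with probability equal to the corresponding relative length. By Lemma 2 and induction, for events determined by the first $m$ steps,

$$
\text{relative Lebesgue measure}\ \le\ (1+C/G)^m\times\text{probability for the chain}. \tag{S7}
$$

### B. Approach to synchrony

Call a flat curve *full* if $\ell=1$ and all $x_i\ge G^{-1/2}$ on it. Discard the initial states with $\max v_i>1-CG^{-1/2}$. Cut the remaining lines $(v,x+\zeta\mathbf 1)$, $\zeta\in\mathbb R$, into segments that become full curves at the first ignition. The leftover ends lie within $C/G$ of the boundary of the resource cube. The total loss is $O(\eta)$.

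On a full curve, the first spike of a neuron gives each of its targets a charge at least $\alpha uG^{1/2}\ge1$. So all neurons fire, $Q_i\ge uG^{1/2}$, and $n_i\ge uG^{1/2}-1$. Condition (ii) of Lemma 2 holds.

Let $z_0$ be the left endpoint, let $\xi=G(z-z_0)\in[0,1]$, and let $\theta_i$ be the value of $v_i+G(Ax)_i$ at $z_0$. Then

$$
v_i+Q_i=\theta_i+\xi+O(1/G).
$$

Discard those $\xi$ for which some $\theta_i+\xi$ lies within $CG^{-1/2}$ of an integer. At most $N+1$ intervals remain. On each, the counts $n_i=\lfloor v_i+Q_i\rfloor$ are constant and $\hat z\ge G^{-1/2}$. Cut their images into full curves and discard the remainders. The probability of being discarded in this step is $O(\eta)$.

Let $d$ be the gap vector of the points $\theta_i$ on the circle, and put $P=\sum_jd_j^2$. Moving each point by at most $\rho$ changes $P$ by at most $4\rho$.

By (S3), $G(A\hat x)_i=G\hat z+O(1/G)$ for every $i$. So, up to a rotation and displacements $O(1/G)$, the child's points are obtained by rotating $\theta$ by $\xi$ and applying a pause. Their gaps are then given by (4), where $(j,r)$ is uniformly distributed on $\{(j,r):0<r<d_j\}$. Under (4), $P$ changes by

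$$
2\varepsilon(d_j-P)+\varepsilon^2|e_j-d|^2.
$$

The first term has nonnegative mean. Indeed, $P$ is the mean of $d_j$, and the conditional mean of $\varepsilon$ given $j$ increases with $d_j$.

If $\max d\le1-\delta$, the second term has mean at least $c\delta^2\sum_jd_j^3\ge c\delta^2/N^2$. Leaving $P$ unchanged upon discarding, we obtain

$$
\mathbb E[\hat P-P]\ge c\delta^2/N^2-C\eta\ge c\delta^2/(2N^2).
$$

Stop the chain when it is discarded or $\max d>1-\delta$. Since $0\le P\le1$, the mean number of steps is at most $CN^2/\delta^2$. The probability of being discarded is thus at most $C\eta N^2/\delta^2=C\delta$. The probability of needing more than $1/\eta$ steps is also at most $C\delta$.

Once $\max d>1-\delta$, one more step selects the largest gap with probability $1-O(\delta)$. It gives a full curve on which $\Omega\le\delta+O(1/G)\le2\delta$. As $1/\eta\le G^{1/2}$, the factor in (S7) is bounded. So all initial states outside a set of measure $C\delta$ reach such a curve.

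### C. Capture

We now consider flat curves with a label $\omega>0$ such that, throughout the curve,

$$
\Omega\le\omega\le\min\big(1,\ \alpha uG\min_ix_i\big). \tag{S8}
$$

We start with $\ell=1$ and $\omega=2\delta$. By (S8) and irreducibility, every neuron fires in the next avalanche. Discard the points at which $|\max V^n-1|\le\omega$ for some $n\ge1$.

Only a bounded number of $n$ contribute. The condition implies $|G\sigma_nx_1-n|\le3$, hence $Gx_1\le(n+3)/u$, and hence $|Gx_1-n|\le C$. Moreover, $Gx_1$ varies by at most 2 along the curve. Each function $\max V^n$ increases with slope at least $uG/2$. The discarded set therefore consists of at most $C$ intervals and has probability at most $C\omega/\ell$.

By (S2), all other avalanches are coherent. On each remaining interval the count is constant and $r>\omega$. Keep its image whole if it has width at most 1, and otherwise cut it into equal parts with widths in $[1/2,1]$. Give each child the label

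$$
\hat\omega=\omega\,(1-\inf\hat z).
$$

Condition (S8) is inherited, by Lemma 1 and because $\alpha uG\hat x_i\ge c\alpha G\omega\ge\omega$.

We need two estimates, in which discarded points contribute zero. First, the retained points with $r\le\rho$ have probability at most $C\rho/\ell$. Taking $\rho$ to be a small multiple of $\ell$ gives, for some constant $0<c_2\le1$,

$$
\mathbb E\,\hat\omega\le\omega\,(1-c_2\ell+C/G).
$$

Second, at most $C$ children have width $\hat\ell<1/2$, and each has probability at most $C\hat\ell/(G\ell)$. Hence

$$
\mathbb E[1/\hat\ell\,]\le2+C/(G\ell).
$$

Put $\beta=c_2/16$ and $L=\omega(1+\beta/\ell)$. Since $\hat\omega\le\omega$ and $c_2\ell+\beta/(4\ell)\ge4\beta$, for large $G$ we get

$$
L-\mathbb E\hat L\ \ge\ \omega\Big(c_2\ell+\frac{3\beta}{4\ell}-3\beta\Big)\ \ge\ \omega\Big(\beta+\frac\beta{2\ell}\Big)\ \ge\ \beta L.
$$

The probability of being discarded in one step is at most $CL$. By (S7), the total measure lost in this stage is at most

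$$
C\delta\sum_{m\ge0}(1+C/G)^m(1-\beta)^m\le C'\delta.
$$

An orbit that is never discarded eventually has only coherent avalanches. Lemma 2 applies at each of its steps and gives the stated amplification almost everywhere. ∎

## IV. Finite synaptic time

### A. The instantaneous limit

For $0<\tau\le1/6$, define

$$
G'=\frac G{1-\tau},\qquad U=v+G'Ay,\qquad \tilde x=x-\frac{\tau}{\tau_R-\tau}\,y.
$$

Between spikes, Eq. (1) gives exactly $\dot U_i=a-U_i$ and $\dot{\tilde x}_i=(1-\tilde x_i)/\tau_R$. A spike of $j$ produces

$$
U_i\mapsto U_i-\mathbf 1_{i=j}+G'A_{ij}ux_j,\qquad \tilde x_j\mapsto\tilde x_j-\frac{\tau_R}{\tau_R-\tau}\,ux_j. \tag{S9}
$$

**Lemma 3.** *Fix $A$ and $G$. Let $\tau\to0$, with $(v(0),x(0))$ converging and $y(0)\to0$. Then the spike times converge to those of the instantaneous model. At all other times the states converge, with $y\to0$.*

*Proof.* The number of spikes in a bounded time interval is bounded. Pass to a subsequence along which their order is fixed and their times converge. By (S9), the limit of $(U,\tilde x)$ obeys the pause equations and the instantaneous firing rule. Each firing is allowed, because $U_j\ge v_j=1$ when it occurs.

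Between the limiting spike times, $y\to0$, so the limit of $U$ is at most 1. It is also strictly increasing there, so it is below 1 just after each such time. The spikes with a common limiting time therefore form a complete avalanche. By Sec. I the limit is unique. ∎

### B. Stability uniform in $\tau$

In this subsection constants may depend on $A$ and $G$, but not on $\tau$. Put

$$
\tilde\Omega=\operatorname{osc}U+G'\operatorname{osc}\tilde x,\qquad Y=\operatorname{osc}y,\qquad D=\tilde\Omega+Y.
$$

We claim that there are $D_0,\tau_0>0$ such that, for $\tau<\tau_0$, any orbit with $D<D_0$ at some time $t_0\ge1$ synchronizes.

Suppose that a neuron reaches threshold while $D$ is small. All the others are then within $CD$ of threshold. For a time $\tau$ after a spike, its targets move with speed at least $G\alpha ux_*/(e\tau)$. By irreducibility, every neuron fires within time $C\tau D$. None fires twice, since speeds are at most $a+G/\tau$.

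During this volley, the continuous motion changes $U$, $x$ and $\tilde x$ by $O(\tau D)$, and $y$ by $O(D)$. Neuron $j$ releases $u\tilde x_j+b+O(\tau D)$, where $\tilde x_j$ is taken at the start of the volley and $b$ does not depend on $j$. By (S9), as in Lemma 1,

$$
\tilde\Omega^+\le\tilde\Omega+C\tau D,\qquad Y^+\le CD.
$$

Between volleys, $\tilde\Omega$ decays at rate at least $1/\tau_R$, and $Y$ decays at rate $1/\tau$.

The interval $[t_0,t_0+2]$ meets a bounded number of volleys, so $D\le CD(t_0)$ between them. The interval $[t_0+1,t_0+2]$ contains a spike-free stretch of length at least $1/(NM+1)$. At its midpoint $t_1$,

$$
\tilde\Omega(t_1)\le e^{-1/(2\tau_R)}\tilde\Omega(t_0)+C\tau D(t_0),\qquad Y(t_1)\le Ce^{-c/\tau}D(t_0).
$$

For small $\tau$, this contracts $D$ by a fixed factor. Iteration proves the claim.

If an initial state synchronizes for $\tau=0$, then $\Omega<D_0/2$ at some time $t_0\ge1$ inside a pause. By Lemma 3, $D(t_0)<D_0$ for all small $\tau$. This proves the first assertion of Theorem 3. The statements on measures follow from Fatou's lemma.

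### C. Symbolic dynamics

Synchronous orbits obey Eq. (1) with $N=1$. Let $K=f([0.4,0.6])$. For at least $cG$ integers $n$, the interval

$$
J_n=\{x:\ n-G\sigma_nx\in[1/3,2/3]\}
$$

lies in $K$. For $x\in J_n$, the concave sequence $G\sigma_mx-m$ vanishes at $m=0$. At $m=n-1$ it is at least $1/3-G(1-u)^{n-1}>0$, because $n\ge cG$. So the avalanche has exactly $n$ spikes, and by (3) the map $F$ sends the ends of $J_n$ to opposite sides of $K$.

For $\tau>0$, start just before a spike with $(x,y)\in J_n\times[0,\tau]$, and stop just before the $n$-th subsequent spike. This map is continuous, since $\dot v\ge a-1>0$. By Lemma 3 it converges uniformly to $(F(x),0)$. The new value of $y$ is at most $e^{-c/\tau}<\tau$.

Thus a path that crosses one rectangle from left to right has an image that crosses all of them. Taking nested compact subpaths realizes any prescribed sequence of values of $n$. This completes the proof of Theorem 3. ∎

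### D. The size limit: proof of Theorem 4

All neurons now receive the same current $I=G\bar y/\tau$, so their cyclic order is preserved. If a neuron at distance $d$ below threshold fires after time $s$, integration of Eq. (1) gives

$$
d=(e^s-1)(a-1+\bar I),
$$

where $\bar I$ is the average of $I$ over that time with weight $e^t$. Define the decreasing function $\phi(I)=1+1/(a-1+I)$. Taking $d=1$ shows that a full interspike interval has length $\log\phi(\bar I_{\rm isi})$.

For a gap $d$ between neighbors, $e^td$ is constant except between the spike of the front neuron and that of the rear neuron, when $\dot d=1-d$. Over this crossing, $e^td$ is multiplied by $\phi(\bar I_{\rm gap})$. From one spike of the rear neuron to the next, therefore,

$$
d\mapsto d\ \frac{\phi(\bar I_{\rm gap})}{\phi(\bar I_{\rm isi})}. \tag{S10}
$$

*Small $N$.* A gap $d\le(a-1)\tau$ is crossed within time $\tau$. For $t\ge1$, the front neuron's spike ensures $I\ge Gux_*/(eN\tau)$ during the crossing. So each crossing multiplies $e^td$ by at most $1+eN\tau/(Gux_*)$.

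A unit time interval meets at most $M+1$ crossings of a given gap. If $N\tau\le b_1$ with $b_1$ small, all sufficiently small gaps therefore decay exponentially. By continuity up to time 1, this applies to the $N-1$ small gaps of any orbit starting near a synchronous state.

*Large $N$.* Suppose that an orbit with $N\ge2$ distinct potentials synchronizes. All late volleys begin with the same two neurons, and the positive gap between them tends to zero.

Let $I^+$ be the current at the end of a late volley. Let $I^-=I^+e^{-\Delta/\tau}$ be the current a time $\Delta\le T$ later, just before the next volley. Only one spike has occurred when the first gap is crossed, so

$$
\bar I_{\rm gap}\le I^-+\frac{Gu}{N\tau}.
$$

Below, $o(1)$ refers to late times at fixed $N$ and $\tau$. By (S1), $\tau I^+\ge Gux_*-o(1)$. The speed bound gives $\Delta/\tau\ge q-o(1)$, where $q=1/(a+G)$. Since $e^\Delta-1\le1/(a-1)$,

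$$
\bar I_{\rm isi}\ \ge\ I^-+(a-1)\int_0^\Delta\big(I^+e^{-t/\tau}-I^-\big)\,dt-o(1)\ \ge\ I^-+b_0-o(1),
$$

with

$$
b_0=(a-1)Gux_*\big[1-(1+q)e^{-q}\big]>0.
$$

This constant does not depend on $N$ or $\tau$. Take $b_2=\max(1,2Gu/b_0)$. If $N\tau\ge b_2$, then $\bar I_{\rm gap}<\bar I_{\rm isi}$ at every late volley. By (S10) the first gap increases each time, which contradicts its convergence to zero. ∎
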